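# Linear structures of matrix pencils that admit modal updating with no spillover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure preserving updates with no spillover are known for several classes of matrix pencils. This paper treats the converse question of which structures admit such updates. We consider complex linear spaces of pencils with irreducible characteristic polynomial. Eigenvalues that determine each other on the space form a packet, and we assume that there are at least three packets. An update keeps all eigenvectors and changes only the eigenvalues and modal masses of one packet. We prove that each eigenvalue and its modal mass can be changed freely if and only if the space is the fixed space of a finite group of Möbius transformations combined with strict equivalences and transpositions. The packets are then the orbits of a cyclic, dihedral, tetrahedral, octahedral or icosahedral group, and all these groups occur. If only the eigenvalues have to be moved, then either the space arises from such a fixed space by at most one scalar equation or by a load constraint, or all updates leave one fixed combination of the two coefficients unchanged.

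**Keywords.** Model updating, no spillover, structured matrix pencils, Möbius transformations

**AMS subject classifications.** 15A22, 15A29, 65F18

## 1 Introduction

An undamped finite element model $M\ddot x+Kx=0$ is described by the pencil $L(\lambda)=\lambda M+K$. When a few eigenvalues disagree with measurements, one seeks a perturbation that corrects them, has no effect on the other modes, and keeps the pencil in a prescribed set $\mathbb S$. Adhikari, Datta, Ganai and Karow [1] pose this problem for a general set of structured pencils. They solve it for symmetric, Hermitian, even, odd and skew-Hamiltonian/Hamiltonian pencils. Other structures have been treated one at a time. For example:

- Carvalho et al. [3] update the stiffness matrix of a real symmetric definite model.
- Ganai and Adhikari [5] treat matrices in the Jordan and Lie algebras of a scalar product.
- Saltenberger [11] treats symplectic matrices and pencils, and Zhao, Wang and Ma [12] treat palindromic systems.

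In each case the structure is defined by a symmetry. The symmetry may force some eigenvalues to move together, such as $\pm\lambda_0$ for a $T$-even pencil, and the update need disturb nothing else. We call such a set of eigenvalues a *packet*; precise definitions are in Section 2. Now let $\mathbb S$ be any linear space of pencils, with no symmetry assumed.

**(Q1) (updating eigenvalues and modal masses)** For which $\mathbb S$ can each eigenvalue and its modal mass be changed freely within $\mathbb S$, keeping all eigenvectors and disturbing no mode outside its packet?

**(Q2) (updating eigenvalues)** For which $\mathbb S$ can each eigenvalue at least be moved in this way?

Our contributions are as follows. The classification statements assume that the characteristic polynomial of $\mathbb S$ is irreducible and that there are at least three packets.

1. The solutions of (Q1) are exactly the fixed spaces of finite groups of symmetries (Theorem 5.3). Every finite Möbius group occurs (Example 3.4).
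2. The solutions of (Q2) are of three types (Theorem 5.1). The first two are explicit, and all spaces of these types are solutions (Theorem 5.2). In the third type, after a change of variable, only the stiffness matrix can be updated. For this type we describe the stiffness matrices that accompany a generic mass matrix, but we do not list the possible spaces of mass matrices.
3. A solution of (Q1) with packets of size one or two is one of five structures. Three of them are, up to complexification and equivalence, those of [1] (Corollary 6.1). We also find all linear constraints on a real symmetric definite model that allow each eigenvalue to be updated on its own (Corollary 6.2).

To our knowledge these questions have not been studied. The closest known results concern spaces $\lambda\mathcal U+\mathcal U$ with packets of size one. There updating amounts to closure of $\mathcal U$ under $(M,K)\mapsto KM^{-1}K$, which is the Jordan algebra condition; see [2, 4]. Our proof borrows the pattern of the Peirce decomposition and coordinatization of Jordan algebras [6], and that of the theorem of Loewy [9] on diagonal similarity up to transposition. It does not use these results. Möbius transformations of pencils are studied in [10]. The finite Möbius groups are cyclic, dihedral, tetrahedral, octahedral or icosahedral [8].

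Section 2 defines the updates. Section 3 constructs them in the presence of symmetries, and Section 4 recovers the symmetries from the updates. Section 5 contains the main results, and Section 6 contains special cases and examples.

**Notation.** $\mathcal P$ is the space of complex polynomials in $\lambda$ of degree at most one. The root of a nonzero constant is $\infty$. $\mathbb L_n=\mathcal P^{n\times n}$ is the space of pencils. For $\mathbb S\subseteq\mathbb L_n$ and $\xi\in\mathbb C\cup\{\infty\}$ we put $\mathbb S_\xi=\{N\in\mathbb S:N(\xi)=0\}$, where $N(\infty)$ is the coefficient of $\lambda$. A strict equivalence is a map $N\mapsto PNQ$ with constant nonsingular $P,Q$.

## 2 Modal decompositions and updates

A pencil $L=\lambda M+K$ is *simple* if it has $n$ distinct finite eigenvalues $\lambda_i$. Choose right and left eigenvectors $x_i,w_i$ with modal masses $w_i^TMx_i=1$. Then
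$$L=\sum_{i=1}^n\ell_iE_i,\qquad \ell_i=\lambda-\lambda_i,\qquad E_i=Mx_iw_i^TM.\tag{2.1}$$
Any expression of $L$ as a sum of $n$ products of an element of $\mathcal P$ and a rank one matrix diagonalizes $L$. Hence the *modal terms* $\ell_iE_i$ are unique up to order. Locally they depend analytically on $L$.

**Definition 2.1.** A *structure* is a complex subspace $\mathbb S\subseteq\mathbb L_n$ that contains a simple pencil. It is *irreducible* if $\det(\lambda M+K)$ is irreducible in $\lambda$ over the field of rational functions on $\mathbb S$. Two nonconstant eigenvalues are *tied*, written $i\sim j$, if $d\lambda_i\wedge d\lambda_j$ vanishes identically on $\mathbb S$. The equivalence classes are the *packets*.

Irreducibility means that analytic continuation along closed paths of simple pencils in $\mathbb S$ permutes the indices transitively. Continuation preserves analytic identities and generic ranks. So an irreducible structure with $n\ge2$ has no constant eigenvalue, and its packets have a common size $p$. We write $k=n/p$ for their number.

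**Definition 2.2.** An *update* of the packet $c$ of $L$ is a pencil
$$\Delta=\sum_{i\in c}m_iE_i,\qquad m_i\in\mathcal P.$$
It *moves* $\lambda_i$ if $m_i(\lambda_i)\ne0$. A structure $\mathbb S$ is *updatable* if, for every $L$ in some nonempty open set of simple pencils of $\mathbb S$ and every $i$, it contains an update that moves $\lambda_i$. It is *fully updatable* if, moreover, the coefficient $m_i$ can be prescribed arbitrarily.

An update annihilates the eigenvectors outside $c$. For $i\in c$ it keeps $x_i$ and $w_i$. The new eigenvalue and modal mass are the root and the leading coefficient of $\ell_i+m_i$. For the structures of [1], such perturbations are given by [1, Theorem 5.1] with $\Lambda_c$, $\Lambda_a$ and $G^{-1}\hat M$ diagonal.

We need the standard first order perturbation formulas. Let $L=\operatorname{diag}(\ell_i)$ be simple, and write a nearby pencil as
$$L'=Y\operatorname{diag}(\ell_i')Z^T=\sum_i\ell_i'y_iz_i^T,$$
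where $Y$ and $Z$ have unit diagonal. Differentiation at $L$ in the direction $N$ gives $N_{ii}=\dot\ell_i$ and $N_{ij}=\dot Y_{ij}\ell_j+\ell_i\dot Z_{ji}$ for $i\ne j$. Hence
$$\dot\lambda_i=-N_{ii}(\lambda_i),\qquad \dot Y_{ji}=\frac{N_{ji}(\lambda_j)}{\ell_i(\lambda_j)},\qquad \dot Z_{ji}=\frac{N_{ij}(\lambda_j)}{\ell_i(\lambda_j)}\quad(j\ne i).\tag{2.2}$$

## 3 Symmetry classes

Each $\rho\in GL(\mathcal P)$ induces a Möbius transformation $g$, which maps the root of $m$ to the root of $\rho m$. We apply $\rho$ to pencils entrywise. A *symmetry* is a map
$$\theta N=P\rho(N)Q\qquad\text{or}\qquad\theta N=P\rho(N)^TQ$$
with $P,Q$ nonsingular, and $g$ is its *Möbius part*. A symmetry that fixes a simple pencil permutes its modal terms, by their uniqueness. A simple pencil is *free* for a Möbius group $\Gamma$ if none of its eigenvalues is fixed by a nonidentity element of $\Gamma$.

**Definition 3.1.** Let $H$ be a finite group of symmetries, and let $\Gamma$ be the group of their Möbius parts. The fixed space $\mathbb F$ of $H$ is a *symmetry class* with Möbius group $\Gamma$ if it contains a free pencil and the kernel $H_0$ of $H\to\Gamma$ is trivial or generated by $N\mapsto N^T$.

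The condition on $H_0$ is a normalization, as the next lemma shows.

**Lemma 3.2.** *Let $n\ge3$. Suppose that $\mathbb S$ contains a simple diagonal pencil and is not block diagonal for any nontrivial partition of the indices. Let $H$ be a group of symmetries that fixes $\mathbb S$ pointwise. Then $H$ is finite, and its elements have monomial $P,Q$. After a diagonal similarity, $H_0$ is trivial or generated by $N\mapsto N^T$.*

*Proof.* Each $\theta\in H$ permutes the terms $\ell_ie_ie_i^T$. So $P,Q$ are monomial, and $\Gamma$ permutes $n\ge3$ points and is finite. An element of $H_0$ fixes every $e_ie_i^T$. It therefore has the form $N\mapsto DND^{-1}$ or $N\mapsto DN^TD^{-1}$ with $D$ diagonal. In the first case $D$ commutes with $\mathbb S$ and is scalar. Hence $|H_0|\le2$. In the second case the similarity $N\mapsto D^{-1/2}ND^{1/2}$ turns the map into transposition. ∎

For a symmetry class, let $\mathcal V$ be the space of all matrices if $H_0$ is trivial, and the space of symmetric matrices otherwise. Let $\mathcal R$ be the connected manifold of rank one matrices in $\mathcal V$, and let $\mathcal P\mathcal V$ be the space of pencils with coefficients in $\mathcal V$. Put
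$$\Sigma N=\frac1{|H_0|}\sum_{\theta\in H}\theta N .$$
Then $\Sigma(\mathcal P\mathcal V)=\mathbb F$.

**Theorem 3.3.** *A symmetry class is irreducible and fully updatable, and its packets are the orbits of $\Gamma$. If $L\in\mathbb F$ is free, then the updates in $\mathbb F$ of the packet of $i$ are exactly the pencils $\Sigma(mE_i)$, $m\in\mathcal P$. The coefficient of $E_i$ in $\Sigma(mE_i)$ is $m$.*

*Proof.* An element of $H$ with Möbius part $g$ maps $\mathcal PE_i$ onto $\mathcal PE_j$, where $\lambda_j=g(\lambda_i)$. We have $j=i$ only for the elements of $H_0$, and these fix $mE_i$. So the $H$-invariant elements of $\bigoplus_{\lambda_j\in\Gamma\lambda_i}\mathcal PE_j$ are the $\Sigma(mE_i)$, with coefficient $m$ at $E_i$. The eigenvalues in one orbit are tied. These updates move different orbits independently, so the orbits are the packets.

Every free pencil of $\mathbb F$ has the form
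$$\sum_{c=1}^k\Sigma\big(\ell^{(c)}E^{(c)}\big),\qquad(\ell^{(c)},E^{(c)})\in\mathcal P\times\mathcal R,\tag{3.1}$$
and any of its eigenvalues can be taken as the root of $\ell^{(1)}$. The parameters for which (3.1) is free form the complement of a proper analytic subset of a connected manifold. That set is connected, so continuation is transitive. ∎

**Example 3.4.** Let $\Gamma$ be any finite Möbius group, and choose $\rho_g\in GL(\mathcal P)$ inducing each $g\in\Gamma$. Partition pencils of size $k|\Gamma|$ into $k\times k$ blocks $N_{g,h}$, $g,h\in\Gamma$. The maps
$$(\theta_fN)_{fg,fh}=\rho_{fg}\rho_g^{-1}(N_{g,h}),\qquad f\in\Gamma,$$
form a group of symmetries, because $\rho_{fg}\rho_g^{-1}$ is a scalar multiple of $\rho_f$. Its fixed space consists of the pencils
$$N_{g,h}=\rho_g(B_{g^{-1}h}),\qquad B_f\in\mathbb L_k\text{ arbitrary}.$$
A generic diagonal $B_1$, with all other $B_f=0$, gives a free pencil. So this is a symmetry class. For the icosahedral group its eigenvalues move in packets of 60. Equivariant objects of this kind are familiar from the McKay correspondence [7].

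## 4 The symmetries of an updatable structure

In this section $\mathbb S$ is irreducible and updatable, with $k\ge3$ packets. Let $\Omega$ be a small connected open set as in Definition 2.2, on which the eigenvalues are numbered analytically.

### 4.1 The Möbius group and a base point

**Lemma 4.1.** *There is a finite Möbius group $\Gamma$ which acts freely on $\{1,\dots,n\}$, has the packets as orbits, and satisfies $\lambda_{gi}=g(\lambda_i)$ on $\Omega$.*

*Proof.* Let $i\sim j$, and let $\Delta\in\mathbb S$ be an update of $L\in\Omega$ that moves $\lambda_i$. Then $d\lambda_i\ne0$ at $L$, so $\lambda_j=\varphi(\lambda_i)$ near $L$ with $\varphi$ nonconstant. On the line $L+t\Delta$ these eigenvalues are the roots of $\ell_i+tm_i$ and $\ell_j+tm_j$. Both are Möbius functions of $t$, so $\varphi$ is a Möbius transformation. By continuation, $\varphi$ permutes the functions $\lambda_1,\dots,\lambda_n$. Let $\Gamma$ be the group of all Möbius transformations with this property. It acts freely because no $\lambda_i$ is constant. ∎

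Let $W_c(L)$ be the space of updates of the packet $c$ that lie in $\mathbb S$. Fix $i\in c$ and a point $\xi$. The statement that $m_i(\xi)=0$ throughout $W_c(L)$ is an equality of ranks of two analytic matrices. So it is true for generic $L$ or false for generic $L$, and by continuation the answer is the same for all $i$. If it is true, we call $\mathbb S$ *restricted at $\xi$*. For $\xi=\infty$ this means that only the stiffness matrix can be updated. If there is no such $\xi$, then $\mathbb S$ is *unrestricted*.

Shrink $\Omega$ so that its pencils are free and the finitely many ranks used below are constant on it. Choose $L\in\Omega$ and generic updates $\Delta_c=\sum_{i\in c}m_iE_i\in W_c(L)$. Replacing $L$ by $L+\sum t_c\Delta_c$, with small $t_c$, moves the eigenvalues off the roots of the $m_i$ and does not change the spaces $W_c$. In the restricted case this replacement is not needed. After a strict equivalence we have $L=\operatorname{diag}(\ell_i)$ and the following properties.

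(a) $m_i(\lambda_j)\ne0$ for all $i,j$, and each $\Delta_c$ extends to an analytic function $\Delta_c(L')\in W_c(L')$ near $L$.

(b) If $N_{ij}=0$ for all $N\in\mathbb S$, then $(Y^{-1}NZ^{-T})_{ij}=0$ for all $N\in\mathbb S$ and all $L'\in\mathbb S$ near $L$.

(c) In the unrestricted case, no $m_i$ vanishes at a fixed point of a nonidentity element of $\Gamma$.

Let $\rho_{g,i}\in GL(\mathcal P)$ map $\ell_i$ to $\ell_{gi}$ and $m_i$ to $m_{gi}$. By Lemma 4.1, applied on the line $L+t\Delta_c$, it induces $g$. This has three consequences. In the restricted case $\Gamma$ fixes $\xi$ and is cyclic. In the unrestricted case $m_i$ and $m_{gi}$ are linearly independent for $g\ne1$. For fixed $g$, the maps $\rho_{g,i}$ are scalar multiples of one another. Hence
$$(N^g)_{ij}=\rho_{g,i}^{-1}(N_{gi,gj}),\qquad N^{gT}=(N^g)^T$$
define symmetries. We let $\gamma$ range over the $2p$ symbols $g$ and $gT$, and write $T$ for $1T$. Each $\gamma$ fixes $L$ and every $\Delta_c$. For $L'\in\mathbb S$ near $L$, the pencils $L'$ and $L'^\gamma$ have the same $i$th eigenvalue.

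### 4.2 The entries of the structure

Let $\partial_c:\mathbb S\to\mathbb S$ be the derivative of $\Delta_c(\cdot)$ at $L$. Differentiating as in Section 2 gives
$$(\partial_cN)_{ij}=\tau^c_{ij}N_{ij}\qquad(i\ne j).\tag{4.1}$$
Here $\tau^c_{ij}=\tau^c_{ji}$ is the linear map on $\mathcal P$ that, for $r=i,j$, sends $\ell_r$ to $m_r$ if $r\in c$ and to $0$ otherwise. For $t\neq0$, the number $-1/t$ is an eigenvalue of $\tau^c_{ij}$ exactly when the $i$th and $j$th diagonal entries of $L+t\Delta_c$ have the same root.

Put $\mathcal Q=\mathcal P$ in the unrestricted case. In the restricted case let $\mathcal Q$ be the line of polynomials vanishing at $\xi$. Then
$$\tau^c_{ij}\text{ maps }\mathcal Q\text{ bijectively onto itself for distinct }i,j\in c.\tag{4.2}$$
In the unrestricted case this holds because $m_i,m_j$ are independent. In the restricted case $\tau^c_{ij}$ has range $\mathcal Q$, and it suffices to find a nonzero eigenvalue. Write $j=gi$. As $g$ has finite order, it has a second fixed point besides $\xi$. That point is the root of both $\ell_i+tm_i$ and $\ell_j+tm_j$ for some finite $t\ne0$.

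By (4.2) there is a polynomial $\pi$ with $\pi(0)=0$ such that all these $\pi(\tau^c_{ij})$ are the identity on $\mathcal Q$.

For $i\not\sim j$, let $\mathcal A_{ij}\subseteq\mathbb C^{2p}$ be the span of the vectors $(N^\gamma_{ij}(z))_\gamma$ with $N\in\mathbb S$ and $z\in\mathbb C$. The space $\mathcal A_{ji}$ arises from $\mathcal A_{ij}$ by interchanging the coordinates $g$ and $gT$.

**Lemma 4.2.** *For each $a\in\mathcal A_{ij}$ there is a pencil $N=[a]_{ij}\in\mathbb S$ such that $N^\gamma_{ij}=a_\gamma m_i$ for all $\gamma$, and whose off-diagonal entries vanish outside the positions $(gi,gj)$ and $(gj,gi)$, $g\in\Gamma$. It can be taken in the range of $\partial_c$, where $i\in c$.*

*Proof.* By (a) there is a finite $t\ne0$ such that $\ell_i+tm_i$ has the root $\lambda_j$. The diagonal entry $gi$ of $L+t\Delta_c$ then has the root $\lambda_{gj}$. So $-1/t$ is an eigenvalue of $\tau^c_{rs}$ only for $\{r,s\}=\{gi,gj\}$. For these pairs the eigenvector is $m_{gi}$, and the kernel is spanned by $\ell_{gj}$.

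Hence some polynomial $\Pi_{ij}$ in $\partial_c$, without constant term, projects these entries onto $\mathbb Cm_{gi}$ along $\mathbb C\ell_{gj}$ and annihilates all other off-diagonal entries. Thus
$$(\Pi_{ij}N)^\gamma_{ij}=\frac{N^\gamma_{ij}(\lambda_j)}{m_i(\lambda_j)}\,m_i,\qquad(\Pi_{ij}\Pi_{ji}N)^\gamma_{ij}=\frac{N^\gamma_{ij}(\lambda_i)}{m_j(\lambda_i)}\,\frac{m_j(\lambda_j)}{m_i(\lambda_j)}\,m_i .$$
The vectors with $z=\lambda_j$ and $z=\lambda_i$ span $\mathcal A_{ij}$, and the claim follows. ∎

**Lemma 4.3.**

(i) *$N^\gamma_{ii}=N_{ii}$ for all $N\in\mathbb S$.*

(ii) *$a_ga_{gT}=a_1a_T$ for all $a\in\mathcal A_{ij}$ and $g\in\Gamma$.*

(iii) *If $i,j,l$ lie in distinct packets, $a\in\mathcal A_{ij}$ and $a'\in\mathcal A_{jl}$, then $(a_\gamma a'_\gamma)_\gamma\in\mathcal A_{il}$.*

*Proof.* (i) Let $i\in c$. The pencils $L+t\Delta_c+sN$ and $L+t\Delta_c+sN^\gamma$ have the same $i$th eigenvalue. Differentiating in $s$ shows that $N^\gamma_{ii}-N_{ii}$ vanishes at the root of $\ell_i+tm_i$ for all small $t$. So it is zero.

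(ii) Let $N=[a]_{ij}$. In both $L+sN$ and $L+sN^g$, the rows and columns $i,j$ form a direct summand. By (i), the determinants of these summands differ by $s^2(a_1a_T-a_ga_{gT})m_i^2$. For small $s$ they have a common root near $\lambda_i$, and $m_i$ does not vanish there.

(iii) Let $j\in d$. For $r,s\notin d$, formula (2.2) gives
$$\Delta_d(L+N)_{rs}=\sum_{q\in d}\frac{N_{rq}(\lambda_r)N_{qs}(\lambda_s)}{\ell_q(\lambda_r)\ell_q(\lambda_s)}\,m_q+O(\|N\|^3).$$
The same formula holds for $\Delta_d(L+N)^\gamma$ with $N^\gamma$ in place of $N$. Indeed, this pencil is a combination of the rank one matrices of $L+N^\gamma$ with indices in $d$, and its coefficients at $N=0$ are again the $m_q$.

The quadratic Taylor term $R$ of $\Delta_d(L+N)$ lies in $\mathbb S$. For $N=[a]_{ij}+[a']_{jl}$, only $q=j$ contributes at the position $(i,l)$. So $R^\gamma_{il}=\kappa\,a_\gamma a'_\gamma m_j$, where $\kappa$ is independent of $\gamma$ and nonzero by (a). ∎

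The following combinatorial fact is used twice. A *walk* is a sequence of indices in which neighbours are not tied. A *shortcut* deletes the middle one of three consecutive indices that lie in distinct packets.

**Lemma 4.4.** *Let $i\not\sim j$. A walk from $i$ to $j$ that visits a third packet can be reduced to $(i,j)$ by shortcuts.*

*Proof.* Call an index foreign if it is tied to neither $i$ nor $j$. If the first foreign index is not in the second position, delete its predecessor. Do likewise at the other end. Otherwise the walk is $(i,l,j)$, or it has foreign indices in two positions. In the latter case some shortcut is possible, since three packets occur, and it leaves a foreign index. So we arrive at $(i,l,j)$, and then at $(i,j)$. ∎

Write $i\to j$ if $i\not\sim j$ and $N_{ij}\ne0$ for some $N\in\mathbb S$. This defines a directed graph.

**Lemma 4.5.** *Each connected component of this graph meets every packet and contains all edges between its untied indices. The group $\Gamma$ permutes the components. In the unrestricted case there is only one component. In the restricted case $\mathbb S_\xi$ is block diagonal with respect to the components.*

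*Proof.* By Lemma 4.3(iii), $i\to l\to j$ implies $i\to j$ when the three packets are distinct.

Next let $i\to l$ and $j=gl\ne l$, and suppose that $i\not\to j$. Differentiate the identity in (b) in a direction $N'=[a]_{il}$ with $a_1\ne0$. By (2.2) only two terms remain:
$$\dot Y_{il}N_{lj}+N_{i,gi}\dot Z_{j,gi}=0\qquad(N\in\mathbb S).$$
Here $\dot Y_{il}\ne0$, and $\dot Z_{j,gi}$ is a multiple of $N'_{gi,j}(\lambda_j)$. Therefore, in this situation,
$$N_{lj}\ne0\quad\text{implies}\quad N_{i,gi}\ne0\ \text{ and }\ gi\to j.\tag{4.3}$$

Fix a packet $c$, and let $I$ consist of $c$ and all indices that receive an edge from $c$. By the two facts just proved, $l\in I$ and $N_{lj}\ne0$ imply $j\in I$. A block triangular form would contradict irreducibility, so $I$ contains all indices. Thus every index receives an edge from every other packet.

By (b) and continuation, the automorphism group of the graph is transitive on the indices. All indices therefore reach the same number of indices along directed paths, and so every edge lies on a directed cycle. The components are thus strongly connected, and they meet every packet. By Lemma 4.4 they contain all edges between untied indices. By Lemma 4.3(ii), $\Gamma$ maps edges to edges.

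Finally, let $l,j\in d$ lie in different components, and choose $i\to l$. Then $i\not\to j$. Apply (4.3) to $\partial_dN$, whose $(i,gi)$ entry is zero. This gives $\tau^d_{lj}N_{lj}=0$. By (4.2), $N_{lj}=0$ whenever $N_{lj}\in\mathcal Q$. So $\mathbb S$ is block diagonal in the unrestricted case, and $\mathbb S_\xi$ is block diagonal in the restricted case. In the former case irreducibility leaves only one component. ∎

**Reduction.** In the restricted case, fix a component $C$. Replace $\mathbb S$ by the space of $C\times C$ blocks of the pencils in $\mathbb CL+\mathbb S_\xi$, and replace $\Gamma$ by the stabilizer of $C$. Its orbits in $C$ are the $k$ sets $c\cap C$. The updates $\Delta_c(\cdot)$ and the pencils $[a]_{ij}$ lie in $\mathbb S_\xi$, so they restrict to the new space. Hence the conclusion of Lemma 4.1 and property (a) remain valid, and with them (4.2) and Lemmas 4.2 and 4.3.

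In both cases we now have $i\to j$ for all $i\not\sim j$, and all off-diagonal entries of $\mathbb S$ lie in $\mathcal Q$. Irreducibility is not used again.

### 4.3 Construction of the symmetries

**Proposition 4.6.** *After the reduction, let $H$ be the group of all symmetries that fix $\mathbb S$ pointwise. Up to a diagonal similarity, its fixed space $\mathbb F$ is a symmetry class with Möbius group $\Gamma$. If $H_0$ is trivial, then the coordinates $a_1,a_T$ are linearly independent on every $\mathcal A_{ij}$.*

*Proof.* No coordinate vanishes identically on any $\mathcal A_{ij}$. Call $\gamma$ *good at $(i,j)$* if $a_\gamma=r_{ij}a_1$ on $\mathcal A_{ij}$ for some constant $r_{ij}$. Lemma 4.3(ii) equates two products of nonzero linear forms. By unique factorization, for each $g$ at least one of $g$ and $gT$ is good at a given pair. We show that every $\gamma$ which is good at one pair yields an element of $H$.

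*Step 1: untied entries.* By Lemma 4.3(ii), if $\gamma$ is good at $(i,j)$, then it is good at $(j,i)$ and $r_{ji}=1/r_{ij}$. If $\gamma$ is good at $(i,l)$ and $j$ lies in a third packet, Lemma 4.3(iii) gives
$$a_\gamma a'_\gamma=r_{il}a_1a_1'\qquad(a\in\mathcal A_{ij},\ a'\in\mathcal A_{jl}).$$
So $\gamma$ is good at $(i,j)$ and $(j,l)$, and $r_{ij}r_{jl}=r_{il}$. Since $k\ge3$, any two untied pairs are linked by a chain of such triangles. Hence $\gamma$ is good at all untied pairs.

The product of the $r$'s along a walk is unchanged by shortcuts. It is also unchanged by inserting a detour $i,l,i$ into a third packet. By Lemma 4.4, the product along any walk between untied indices $i,j$ is $r_{ij}$. So the product along a closed walk is $1$, and $r_{ij}=\delta_i/\delta_j$ for suitable nonzero $\delta_i$. Put $D=\operatorname{diag}(\delta_i)$ and
$$\theta N=D^{-1}N^\gamma D.$$
For $N\in\mathbb S$, the pencils $\theta N$ and $N$ agree at all untied positions. By Lemma 4.3(i) they also agree on the diagonal.

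*Step 2: tied entries.* Partition matrices according to the packets, and let $X=\Delta_c(L')$. Its blocks have the form
$$X_{de}=Y_{dc}\operatorname{diag}(m'_q)_{q\in c}Z_{ec}^T,$$
with $m_q'$ close to $m_q$. The blocks $Y_{dc}$ and $Z_{dc}$ are nonsingular for generic $L'$. This is clear for $d=c$. For $d\ne c$, take $i\in c$, $j\in d$, and $a\in\mathcal A_{ij}$ with no zero coordinate. By (2.2), the derivatives of these two blocks in the direction $[a]_{ij}$ are nonsingular monomial matrices.

Over $\mathbb C(\lambda)$, both $X$ and $\theta X$ have rank $p$. By Step 1 they have the same off-diagonal blocks. For distinct packets $d,e,f$ and generic $L'$, both therefore have the diagonal block $X_{de}X_{fe}^{-1}X_{fd}$ at $(d,d)$. Hence $\theta$ fixes every $\Delta_c(L')$, and so it fixes the range of $\partial_c$.

For $N\in\mathbb S$, the pencil $\pi(\partial_c)N$ lies in this range. It agrees with $N$ at the off-diagonal positions of the block $(c,c)$, and $\theta$ permutes these positions. Thus $\theta N=N$, and $\theta\in H$.

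*Step 3: the group.* By Steps 1 and 2, every element of $\Gamma$ is the Möbius part of an element of $H$. Conversely, an element of $H$ fixes $L$ and $\Delta_c$. It therefore maps the modal term $(\ell_i+tm_i)e_ie_i^T$ of $L+t\Delta_c$, $i\in c$, to another term of the same packet. Its Möbius part thus agrees with an element of $\Gamma$ at infinitely many points, and lies in $\Gamma$. Lemma 3.2 now shows that $\mathbb F$ is a symmetry class.

If $a_1$ and $a_T$ are dependent on some $\mathcal A_{ij}$, then $T$ is good, and $H_0$ is nontrivial. ∎

## 5 A general classification result

**Theorem 5.1.** *Let $\mathbb S$ be an irreducible updatable structure with $k\ge3$ packets. Then the packets are the orbits of a finite Möbius group $\Gamma$. Up to strict equivalence, at least one of the following holds.*

(A) *$\mathbb S$ has codimension at most one in a symmetry class $\mathbb F$ with Möbius group $\Gamma$.*

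(B) *$\mathbb S$ or its transpose equals*
$$\{\lambda M+K\in\mathbb F:\ B^T(Mu+Kv)=0\},$$
*where $\mathbb F$ is a symmetry class with Möbius group $\Gamma$. Here $u,v\in\mathbb C^n$ are linearly independent, $B\in\mathbb C^{n\times r}$ has rank $r<k$, and the map $\lambda M+K\mapsto B^T(Mu+Kv)$ is $H$-invariant on $\mathcal P\mathcal V$.*

(C) *$\Gamma$ is cyclic, and $\mathbb S$ is restricted at a fixed point $\xi$ of $\Gamma$. For every $L$ in a nonempty open subset of $\mathbb S$, the space $\mathbb CL+\mathbb S_\xi$ has a block diagonal form with blocks of size at least $k$. Each block ranges over a space $\mathbb CL_0+\mathbb F_\xi$, where $\mathbb F$ is a symmetry class whose Möbius group is contained in $\Gamma$, and $L_0\in\mathbb F$ is free.*

*If $\mathbb S$ is unrestricted, then (A) or (B) holds with $H$ the group of all symmetries that fix $\mathbb S$ pointwise.*

*Proof.* We use the reduction and notation of Section 4, so that $\mathbb S\subseteq\mathbb F$. When $\mathcal V$ consists of symmetric matrices, all pairs of vectors $y,z$ below are understood to satisfy $y=z$.

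By Proposition 4.6, the entries $(i,j)$ and $(j,i)$ of $[a]_{ij}$ can be arbitrary multiples of $m_i$, subject only to being equal in the symmetric case. By (2.2), moving in the direction $[a]_{ij}$ changes only the $j$th coordinates of $y_i$ and $z_i$ to first order, and it changes them arbitrarily.

Let $q\in d$ and $c\ne d$. By Theorem 3.3, $\Delta_d(L')=\Sigma(m_q'y_qz_q^T)$, and $\Sigma$ maps the block $(c,c)$ to itself. So the quadratic Taylor term of $\Delta_d(L+N)$ has the same block $(c,c)$ as $\Sigma(m_q\dot y_q\dot z_q^T)$. The coordinates of $\dot y_q,\dot z_q$ in $c$ are arbitrary. Therefore
$$\text{every block }(c,c)\text{ of a pencil in }\Sigma(m_q\mathcal V)\text{ is that of a pencil in }\mathbb S.\tag{5.1}$$
In the restricted case this pencil can be taken in $\mathbb S_\xi$.

*The restricted case.* We must show that $\mathbb F_\xi\subseteq\mathbb S$. Since $\Gamma$ fixes $\xi$, we have $\Sigma(m_q\mathcal V)=\mathbb F_\xi$. Let $N\in\mathbb F_\xi$. By (5.1), for each $c$ there is $R_c\in\mathbb S_\xi$ with the same block $(c,c)$ as $N$. The diagonal blocks of
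$$N-\sum_c\pi(\partial_c)R_c$$
are diagonal. An element of $\mathbb F$ is determined at all positions $(gi,gj)$ and $(gj,gi)$ by its entries at $(i,j)$ and $(j,i)$. So subtracting suitable pencils $[a]_{ij}$ removes the untied entries. What remains is a diagonal element of $\mathbb F_\xi$, and this is a combination of the $\Delta_c$. Hence $N\in\mathbb S$, and (C) holds.

*The unrestricted case.* We first show that, for each $i$,
$$\text{the multiples of }y_iz_i^T,\text{ for }L'\in\mathbb S\text{ near }L,\text{ cover an open subset of }\mathcal R.\tag{5.2}$$
It suffices to show that the coordinates $j\ne i$ of $\dot y_i,\dot z_i$ can be prescribed. If $p=1$ this was done above. Let $p\ge2$ and $i\in c$. By (3.1) and the uniqueness of modal terms, these coordinates can be prescribed by a direction in $\mathbb F$. By (2.2), those in $c$ depend only on the block $(c,c)$ of the direction. The $m_q$, $q\in d$, span $\mathcal P$, so (5.1) provides a direction in $\mathbb S$ with the same block. The coordinates outside $c$ are then corrected with the $[a]_{ij}$. This proves (5.2).

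Let $r$ be the codimension of $\mathbb S$ in $\mathbb F$, and assume $r\ge1$. Choose a linear map $\psi:\mathbb F\to\mathbb C^r$ with kernel $\mathbb S$. Extend it to the $H$-invariant map $p^{-1}\psi\circ\Sigma$ on $\mathcal P\mathcal V$, and write its components as
$$\psi_s(\lambda M+K)=\alpha_s(M)+\beta_s(K).$$
From $\psi(\Delta_c(L'))=0$ we get $\psi(m_i'y_iz_i^T)=0$. By (5.2), the $r\times2$ matrix with rows $(\alpha_s(yz^T),\beta_s(yz^T))$ has rank at most one for all $y,z$. Its entries are bilinear forms in $y,z$, or quadratic forms in $y$. By unique factorization,
$$(\alpha_s,\beta_s)=f_s\cdot(\alpha_0,\beta_0),$$
where $\alpha_0,\beta_0$ are coprime and the polynomials $f_s$ are linearly independent. There are three possibilities.

- The $f_s$ are constants. Then $r=1$, and (A) holds.
- The pair $(\alpha_0,\beta_0)$ is constant. Then, for generic $L'$, the coefficient of $E_i$ in any update in $\mathbb S$ vanishes at one fixed point. So $\mathbb S$ is restricted, which is excluded.
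- Up to transposition, $f_s=b_s^Ty$, $\alpha_0=z^Tu$ and $\beta_0=z^Tv$. Then $\psi(\lambda M+K)=B^T(Mu+Kv)$ with $B=[b_1,\dots,b_r]$ of rank $r$. The vectors $u,v$ are independent by coprimality.

It remains to prove $r<k$ in the last case. Take $L'$ generic, and let $L'_c$ be the sum of its modal terms in the packet $c$. For $i\in c$, (5.2) gives $\psi(\mathcal Py_iz_i^T)=\mathbb CB^Ty_i$. Since $\ell_i',m_i'$ span $\mathcal P$ and $\psi(m_i'y_iz_i^T)=0$, this line is spanned by $\psi(L'_c)=p\,\psi(\ell_i'y_iz_i^T)$. The $y_i$ form a basis, so the $k$ vectors $\psi(L'_c)$ span $\mathbb C^r$. Their sum is $\psi(L')=0$. Hence $r<k$. ∎

**Theorem 5.2.** *Let $\mathbb F$ be a symmetry class with $k\ge2$ packets. Every subspace of the form (A) or (B) is an updatable structure. If $\Gamma$ fixes $\xi$, then so is every space $\mathbb S$ with $\mathbb F_\xi\subseteq\mathbb S\subseteq\mathbb F$ that contains a free pencil without the eigenvalue $\xi$.*

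*Proof.* For the last statement use the updates $\Sigma(mE_i)$ with $m(\xi)=0$. The case $\mathbb S=\mathbb F$ is Theorem 3.3.

In the remaining cases $\mathbb S$ is the kernel in $\mathbb F$ of an $H$-invariant map $\psi$ onto $\mathbb C^r$, with $1\le r<k$. For every $E\in\mathcal R$, the map $m\mapsto\psi(mE)$ has rank at most one. The vectors $\psi(\ell E)$ span $\mathbb C^r$ as $(\ell,E)$ ranges over any open subset of $\mathcal P\times\mathcal R$. By (3.1) there is therefore a free pencil $\sum_cL_c\in\mathbb F$, split according to its orbits, such that any $r$ of the vectors $\psi(L_c)$ are independent.

Since $r<k$, there is a relation $\sum t_c\psi(L_c)=0$ with all $t_c\ne0$. So $\sum t_cL_c$ is a free pencil of $\mathbb S$ with $\psi(\ell_iE_i)\ne0$ for all $i$. This is an open condition in $\mathbb S$. For any such pencil, choose $m\ne0$ with $\psi(mE_i)=0$. Then $m$ is not a multiple of $\ell_i$, so $\Sigma(mE_i)\in\mathbb S$ moves $\lambda_i$. ∎

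**Theorem 5.3.** *An irreducible structure with at least three packets is fully updatable if and only if it is the fixed space of a finite group of symmetries. In that case it is strictly equivalent to a symmetry class, and its packets are the orbits of a cyclic, dihedral, tetrahedral, octahedral or icosahedral group.*

*Proof.* A fully updatable structure is unrestricted. In the proof of Theorem 5.1 we then have $\psi(my_iz_i^T)=0$ for all $m\in\mathcal P$. By (5.2), $\psi=0$, and so $\mathbb S=\mathbb F$.

Conversely, let an irreducible structure be the fixed space of a finite group. It has no constant eigenvalue, so it contains a free pencil. By Lemma 3.2 it is strictly equivalent to a symmetry class, and Theorem 3.3 applies. ∎

## 6 Especially structured pencils

### 6.1 Packets of size one or two

**Corollary 6.1.** *Up to strict equivalence and a Möbius change of variable, every symmetry class with $p\le2$ appears in the table below. In particular, the table contains every irreducible fully updatable structure with at least three packets of size at most two. The blocks are constant matrices of size $n/2$.*

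| $p$ | structure |
|---|---|
| 1 | all pencils |
| 1 | symmetric pencils |
| 2 | $T$-even pencils, $n$ even |
| 2 | $\begin{bmatrix}A&\lambda B\\ \lambda C&D\end{bmatrix}$ |
| 2 | $\begin{bmatrix}A&\lambda B\\ \lambda B^T&D\end{bmatrix}$ with $A=A^T$, $D=D^T$ |

*Proof.* If $p=1$, then $H=H_0$. If $p=2$, we may assume that $\Gamma$ is generated by $\lambda\mapsto-\lambda$. Then $H$ is generated by $H_0$ and an involution
$$\lambda M+K\mapsto-\lambda\,\vartheta(M)+\vartheta(K).$$
Replacing $\vartheta$ by $-\vartheta$ amounts to interchanging $M$ and $K$.

Suppose $H_0$ is trivial and $\vartheta(X)=PX^TQ$. Then $\vartheta^2=\mathrm{id}$ forces $Q=\pm P^{-T}$. The substitution $X\mapsto XP^T$ turns $\vartheta$ into $X\mapsto\pm X^T$, which gives the third row.

Otherwise we may take $\vartheta(X)=PXQ$ with $P^2=Q^2=I$. Since $\vartheta$ interchanges the modes of a free pencil in pairs, $P$ and $Q$ have trace zero. If $H_0$ is trivial, a strict equivalence gives $P=Q=\operatorname{diag}(I,-I)$, which is the fourth row. If $H_0$ is nontrivial, then $\vartheta$ commutes with transposition, so $Q=\pm P^T$. A congruence then gives the fifth row. ∎

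The first row is the complexification of each of the $*$-structures in [1]. In even size, the $T$-odd and $T$-skew-Hamiltonian/Hamiltonian pencils are equivalent to the third row. So within this range only the last two rows have to be added to the structures of [1].

### 6.2 The real symmetric case with positive definite $M$

**Corollary 6.2.** *Let $n\ge3$, and let $\mathbb S$ be a real space of real symmetric pencils. Suppose that $\mathbb S$ contains a simple pencil with $M>0$ and that its complexification is irreducible. The following are equivalent.*

(i) *On some nonempty open set of simple pencils of $\mathbb S$ with $M>0$, each eigenvalue $\lambda_i$ is moved by an update $m\,Mx_ix_i^TM\in\mathbb S$, $m\in\mathcal P$.*

(ii) *$\mathbb S$ is defined, within the real symmetric pencils, in one of three ways:*

- *by at most one scalar equation;*
- *by $B^T(Mu+Kv)=0$, with $u,v$ linearly independent and $\operatorname{rank}B<n$;*
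- *by equations that involve only one fixed combination $\alpha M+\beta K$.*

*Proof.* The existence of updates is a rank condition. Generic ranks are the same on a real open set and on a complex neighbourhood of it. So (i) holds if and only if the complexification is updatable with $p=1$. Theorem 5.2 then shows that (ii) implies (i).

For the converse apply Theorem 5.1. In the unrestricted case $H=H_0$ contains the transposition, so $\mathbb F$ is the space of symmetric pencils. In (B) the space of equations is invariant under conjugation. By unique factorization, $u,v$ and $B$ can be taken real. In (C) there is one block, since $k=n$. So $\mathbb S_\xi$ has dimension at least $n(n+1)/2$ and contains all symmetric pencils vanishing at $\xi$. The point $\xi$ is real or infinite because there are real updates. ∎

The second possibility is a load constraint. It requires the force $Mu+Kv$ to lie in a given nonzero subspace. It is preserved by the update
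$$\Delta=t\big((v^TMx_i)\lambda-u^TMx_i\big)\,Mx_ix_i^TM .$$

**Example 6.3.** Let $M=I$, $K=\operatorname{diag}(1,2,3)$, $u=(1,0,1)^T$ and $v=(1,1,1)^T$. For $i=1$ and $t=1/3$, the updated matrices are $\operatorname{diag}(4/3,1,1)$ and $\operatorname{diag}(2/3,2,3)$. The eigenvalue $-1$ moves to $-1/2$, and the force remains $(2,2,4)^T$.

### 6.3 Two examples on the statement of Theorem 5.1

**Example 6.4 (several blocks in (C)).** Let $\mathbb S$ consist of the pencils $\lambda I_k\otimes S+A\otimes J$. Here $S$ is a symmetric $2\times2$ matrix, $A$ is an arbitrary $k\times k$ matrix, and $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The eigenvalues are $\pm\nu a_i$, where $\nu=(-\det S)^{-1/2}$ and the $a_i$ are the eigenvalues of $A$. So $\mathbb S$ is irreducible with $k$ packets. Adding a spectral projector of $A$ to $A$ is an update. For fixed generic $S$, the pencils split as $\operatorname{diag}(\lambda I-\nu A,\lambda I+\nu A)$.

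**Example 6.5 (failure for two packets).** Let $\mathcal K$ be the five-dimensional space of skew-symmetric $4\times4$ matrices with $K_{12}=K_{34}$, and let $\mathbb S=\mathbb C\lambda I+\mathcal K$. Split $K=K_++K_-$ into its self-dual and anti-self-dual parts. These commute, their squares are scalar matrices $q_\pm I$, and the constraint involves only one of them. Hence
$$K^3=(q_++3q_-)K_++(3q_++q_-)K_-\in\mathcal K.$$
The eigenvalues of $K$ are $\pm\sqrt{q_+}\pm\sqrt{q_-}$. So $\mathbb S$ is irreducible with two packets, and combinations of $K$ and $K^3$ update each packet.

By Corollary 6.1, a symmetry class with $n=4$ and $p=2$ has dimension at least 10. At a fixed point $\xi$ of its Möbius group it has $\dim\mathbb F_\xi\in\{4,6,8,10\}$. Since $\dim\mathbb S=6$ and $\dim\mathcal K=5$, none of (A), (B), (C) holds.

**Conclusion.** For irreducible linear structures with at least three packets, free updating of eigenvalues and modal masses with no spillover is possible exactly when the structure is defined by a finite group of symmetries. The updates are then given by the single formula $\Sigma(mE_i)$. If only the eigenvalues have to be moved, a scalar constraint, a load constraint or a restriction to one coefficient can occur as well. We have not treated updates that change eigenvectors, structures with generically multiple eigenvalues, or structures with a constant eigenvalue, such as $T$-even pencils of odd size and models with rigid body modes.
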